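# The complexity of black-box sampling from dissipative Gibbs distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many exact evaluations of a potential on $\mathbf R^d$ are needed to sample from its Gibbs distribution. The potential is dissipative, the Poincaré constant is at most $\bar c$, and the weak gradient has a prescribed modulus of continuity $\omega$, which need not vanish at zero. Up to logarithmic factors, the answer is $\bar c\,d^3/\iota^2$, where $\iota\,\omega(\iota)=d$. This holds whenever the dimension and the condition number $\kappa=\bar c\,d/\iota^2$ both exceed a fixed power of $\log(\kappa d)$. In particular, potentials with $L$-Lipschitz gradients require $\widetilde\Theta(\bar cLd^2)$ evaluations, and jumps of size $\sqrt{Ld}$ in the gradient do not change this order. The lower bound applies to all adaptive randomized algorithms, even when the potential has a single critical point and this point is known.

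## 1. Introduction

Let $U:\mathbf R^d\to[0,\infty)$ be a potential which we can evaluate but not differentiate, and suppose that we want a sample from $\pi_U(\mathrm dx)\propto e^{-U(x)}\mathrm dx$. Nakakita (2023) proposes a zeroth-order version of spherically smoothed Langevin Monte Carlo for this task. It requires only that $U$ be dissipative and that a weak gradient have a finite modulus of continuity. The complexity stated there for accuracy $\epsilon$ in 2-Wasserstein distance is $\widetilde{\mathcal O}(d^{14}c_{\rm P}(\pi_U)^3\epsilon^{-12})$, where $c_{\rm P}$ is the Poincaré constant.

We ask what the best possible cost is on this class, and which feature of the modulus decides it. The cost turns out to depend on the modulus $\omega$ through one number, the radius $\iota$ at which $r\omega(r)$ reaches $d$. With $\kappa=c_{\rm P}\,d/\iota^2$, it is $\kappa d^2$ up to logarithms.

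The difficulty lies in the lower bound. In suitable units, a local Markov chain has relaxation time $\kappa$. It needs about $d$ relaxation times to forget a cold start, and it spends about $d$ evaluations per unit of time. These factors need not multiply for a general algorithm, which can reuse earlier queries. The same obstacle appears in optimization. Peng et al. (2026) construct functions with about $T$ stages on which deterministic methods need $\Omega(dT)$ values, whilst a randomized method needs only $\widetilde{\mathcal O}(d\sqrt T)$.

We prevent reuse by building a coupon collector's problem into the potential. There are nearly $d$ hidden vectors, called *keys*. Each key can be read only in its own hidden region, called a *door*, which has probability about $1/(\kappa d)$. All doors lie in the set where a certain Gaussian field is unusually large. The Langevin dynamics explores this set at unit speed, whereas an algorithm pays nearly $d$ evaluations for each well-separated point of it. Finding a constant fraction of the keys therefore costs nearly $\kappa d^2$ evaluations.

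The dynamics finds a new key in time about $\kappa$ as long as a constant fraction of the keys is missing. The last keys would take time $\kappa d$ and spoil the Poincaré constant. We therefore add a master key, which becomes available once most keys have been found and gives direct access to the rest.

### 1.1. Related works

Roy et al. (2022) study zeroth-order Langevin algorithms for smooth potentials, and Andrieu et al. (2024) give sharp spectral gap estimates for random-walk Metropolis. The proximal sampler of Lee et al. (2021) is analysed under Poincaré inequalities by Chen et al. (2022). Gopi et al. (2022) implement it from function values for Lipschitz potentials. With gradients, Fan et al. (2023) obtain the cold-start complexity $\widetilde{\mathcal O}(c_{\rm P}M^{2/(1+\alpha)}d^{(1+2\alpha)/(1+\alpha)})$ for the modulus $Mr^\alpha$. Guo et al. (2026) further reduce the dimension dependence for smooth potentials.

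Known lower bounds for sampling mostly allow gradient queries. They cover strongly log-concave targets (Chewi et al., 2023a; Zhou and Suzuki, 2026), guarantees in Fisher information (Chewi et al., 2023b), and multimodal targets without a prescribed Poincaré constant (Ge et al., 2018; He and Zhang, 2025). The preprint arXiv:2612.37448 treats functional inequalities at constant condition number, including warm starts. We know of no earlier lower bound under a Poincaré inequality which is superlinear in $d$ at polylogarithmic condition number.

For optimization, lower bounds with exact function values are given by Kerger (2026), Zhang et al. (2026), and Xia and Yuan (2026). Those results concern a different task and impose no functional inequality on the Gibbs distribution.

### 1.2. Contributions

The main contribution is the lower bound in Theorem 2.1.1. It shows that the three factors above are necessary simultaneously, for every modulus. Its ingredients include hidden wells, as in Ge et al. (2018), and the spherical $p$-spin field of Crisanti and Sommers (1992). The new part is the arrangement of doors and keys, which makes the costs multiply whilst preserving a global Poincaré inequality.

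The matching upper bound follows Gopi et al. (2022), Chen et al. (2022), and Fan et al. (2023). We add a truncation argument which identifies $\iota$ as the relevant scale. We do not optimize the logarithmic factors.

### 1.3. Outline

Section 2 states the theorem and its consequences. Section 3 proves the upper bound. Section 4 collects Gaussian estimates and criteria for Poincaré inequalities, and Section 5 proves the lower bound.

### 1.4. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, $\mathrm{TV}$ for total variation distance, and $\mathcal W_2$ for 2-Wasserstein distance. The standard Gaussian measure in any dimension is $\mathcal N$, and $\bar\Phi$ is its one-dimensional upper tail.

For a probability measure $\mu$, the constant $c_{\rm P}(\mu)$ is the least $c$ such that $\mathrm{Var}_\mu f\le c\int|\nabla f|^2\mathrm d\mu$ for all bounded Lipschitz $f$. The inverse temperature is absorbed into the potential. The letter $C$ denotes absolute constants.

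## 2. Main results

### 2.1. Estimate of the number of evaluations

Let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing and concave, with $\omega(0+)>0$ allowed. Let $\iota$ be the unique solution of $\iota\,\omega(\iota)=d$. Since $\omega(r)/r$ is non-increasing,

$$\frac d\iota\Big(1\wedge\frac r\iota\Big)\le\omega(r)\le\frac d\iota\Big(1\vee\frac r\iota\Big).\tag{1}$$

Given $m,\bar c>0$, let $\mathcal U$ be the class of potentials with the following properties.

- **(A1)** $U:\mathbf R^d\to[0,\infty)$ is locally Lipschitz and $U(\mathbf 0)\le d$.
- **(A2)** A representative of the weak gradient satisfies $|\nabla U(x)-\nabla U(y)|\le\omega(|x-y|)$ for all $x\ne y$.
- **(A3)** This representative satisfies $\langle x,\nabla U(x)\rangle\ge m|x|^2-d$ for all $x$.
- **(A4)** $c_{\rm P}(\pi_U)\le\bar c$.

We set $\kappa:=\bar c\,d/\iota^2$ and assume $\kappa\ge1$. We also assume $m\iota^2\le d$, since otherwise (1), (A2), and (A3) make the class empty.

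An *algorithm with $N$ queries* chooses $N$ points in succession, observes the exact value of $U$ at each, and outputs a point. Every choice is a measurable function of the previous answers and an independent random seed. The algorithm knows $d,\omega,m,\bar c$. We denote the law of its output by $\mu_U$.

**Theorem 2.1.1** (complexity of black-box sampling). *There is an absolute constant $C$ for which the following statements hold.*

*(1) Let $\Lambda=\lceil\log(\kappa d)\rceil$. Assume $d\ge C$, $\kappa\wedge d\ge\Lambda^C$, and $\omega(r)\ge512\,mr$ for all $r>0$. For every algorithm with at most $\kappa d^2/\Lambda^C$ queries, there is $U\in\mathcal U$ such that*

$$\mathrm{TV}(\mu_U,\pi_U)\ge0.9,\qquad\mathcal W_2(\mu_U,\pi_U)\ge\iota/\Lambda^C.$$

*This $U$ can be chosen to have a Lipschitz gradient, $U(\mathbf 0)=0$, and $\langle x,\nabla U(x)\rangle\ge m|x|^2$ for all $x$.*

*(2) For every $\epsilon\in(0,1]$, there is an algorithm with at most*

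$$C\kappa d^2\log^4\Big(\frac{e\kappa d^2}{m\iota^2\epsilon}\Big)$$

*queries such that $\mathrm{TV}(\mu_U,\pi_U)\le\epsilon$ and $\mathcal W_2(\mu_U,\pi_U)\le\epsilon\iota$ for all $U\in\mathcal U$.*

*Remark 1.* A finite modulus of continuity on $\mathbf R^d$ is subadditive, so it is within a factor of two of its least concave majorant. Also, (A2) and (A3) force $\omega(r)\ge mr$. Concavity and the condition $\omega(r)\ge512\,mr$ therefore cost only constant factors.

### 2.2. Concise representation of Theorem 2.1.1

Below, $\widetilde\Theta$ suppresses powers of the logarithms in the theorem.

**Corollary 2.2.1** (weakly smooth potentials). *Let $\omega(r)=Mr^\alpha+Lr$ with $\alpha\in[0,1]$, $M\ge0$, and $L\ge512m$. In the range of Theorem 2.1.1(1), the number of queries needed to reach a fixed total variation error in $(0,0.9)$ is*

$$\widetilde\Theta\Big(\bar c\,\big(M^{\frac2{1+\alpha}}d^{\frac{1+3\alpha}{1+\alpha}}+Ld^2\big)\Big).$$

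*Proof.* The radius $\iota$ is within a factor of two of $(d/M)^{1/(1+\alpha)}\wedge(d/L)^{1/2}$, and $\kappa d^2=\bar c\,d^3/\iota^2$. ∎

For $\alpha=0$ the complexity is $\widetilde\Theta(\bar c\,d(M^2+Ld))$. Jumps of the gradient thus affect the order only when $M$ exceeds $\sqrt{Ld}$. For $M=0$, comparison with Fan et al. (2023) gives a polynomial separation between sampling with and without gradients.

*Remark 2.* In the setting of Nakakita (2023), the dissipativity constants, $U(\mathbf 0)$, and a bound $M$ for the modulus at radius one are fixed as $d$ grows. Part (2) applies with $\omega(r)=M(1+r)$. If $M\ge512m$, the potentials of part (1) with $\omega(r)=Mr$ belong to that setting. Its black-box complexity is therefore $\widetilde\Theta(\bar c\,d^2)$ in the stated range. The lower bound persists for Wasserstein errors as large as $\sqrt d/\mathrm{polylog}$.

## 3. Sampling complexity of a zeroth-order proximal sampler

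This section proves Theorem 2.1.1(2). Replace $U(x)$ by $U(\iota x/\sqrt d)$. By (1), the new potential has gradient modulus at most $\sqrt d\vee r$. Its Poincaré constant is at most $\kappa$, and it satisfies (A3) with $m':=m\iota^2/d\le1$ in place of $m$. The required Wasserstein error becomes $\epsilon\sqrt d$.

Put $\Lambda_\epsilon=\log(e\kappa d/(m'\epsilon))$ and $\Delta=6d\Lambda_\epsilon$.

### 3.1. Truncation and initialization

**Lemma 3.1.1.** *For $E\ge d$, the function $U\wedge E$ is $2\sqrt E$-Lipschitz. The uniform law $\mu_0$ on $[-1/2,1/2]^d$ satisfies $\mu_0\le e^\Delta\pi_U$. Moreover, $\pi_U(U>t)\le e^{\Delta-t/2}$ for all $t\ge0$.*

*Proof.* On the ball of radius $|v|$ about $x$, the weak gradient of $U-\langle\nabla U(x),\cdot\rangle$ is bounded by $\sqrt d\vee|v|$. Hence

$$0\le U(x+v)\le U(x)+\langle\nabla U(x),v\rangle+|v|(\sqrt d\vee|v|).$$

If $U(x)\le E$, take $v$ of length $\sqrt E$ opposite to $\nabla U(x)$. This gives $|\nabla U(x)|\le2\sqrt E$ and proves the first claim. The same display at $x=\mathbf 0$ gives $U\le4d$ on the cube.

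Integrating (A3) along the segment from $x/\sqrt3$ to $x$, as in Raginsky et al. (2017, Lemma 2), yields

$$U(x)\ge m'|x|^2/3-(d/2)\log3.\tag{2}$$

This holds for almost every $x$, and then everywhere by continuity. Consequently,

$$e^{-4d}\le\int e^{-U}\le\int e^{-U/2}\le(33/m')^{d/2}\le e^{\Delta-4d}.$$

The remaining claims follow. ∎

### 3.2. The algorithm and its error

For a sufficiently large absolute constant $C_0$, set

$$J=\lceil C_0\Lambda_\epsilon\rceil,\qquad E=Jd,\qquad h^2=\frac1{4EJ},\qquad T=\lceil\kappa E/h^2\rceil.$$

Start from $X_0\sim\mu_0$ and repeat the following steps $T$ times.

1. Set $Y=X_i+h\xi$ with $\xi\sim\mathcal N$, and draw $Z_0,\dots,Z_J$ independently from $N(Y,h^2I)$.
2. Accept each $Z_j$, $j\ge1$, independently with probability $1\wedge e^{U(Z_0)-U(Z_j)-1}$.
3. Let $X_{i+1}$ be the first accepted point, or $X_i$ if none is accepted.

Output $X_T$ if $U(X_T)\le E$, and output $\mathbf 0$ otherwise. This uses $T(J+1)+1\le C\kappa d^2\Lambda_\epsilon^4$ queries.

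*Proof of Theorem 2.1.1(2).* We compare the algorithm with the ideal chain, which draws $X_{i+1}$ from the law $R_Y$ with density proportional to $\exp(-U(x)-|x-Y|^2/(2h^2))$.

(1) The ideal chain preserves $\pi_U$, so its laws remain bounded by $e^\Delta\pi_U$. For bounded $\varphi$, let $A\varphi(x)=\mathbf E\varphi(x+h\xi)$. The formula $\nabla A\varphi(x)=h^{-1}\mathbf E[\xi\varphi(x+h\xi)]$ gives $|\nabla A\varphi(x)|^2\le h^{-2}\mathrm{Var}\,\varphi(x+h\xi)$. For $X\sim\pi_U$, the Poincaré inequality therefore gives

$$\mathrm{Var}\,A\varphi(X)\le\kappa h^{-2}\big(\mathrm{Var}\,\varphi(X+h\xi)-\mathrm{Var}\,A\varphi(X)\big).$$

The ideal transition operator is $AA^*$, so its norm on centred functions is at most $(1+h^2/\kappa)^{-1}$. After $T$ steps, the ideal chain has total variation error at most $e^{\Delta-E/2}$.

(2) Fix $Y$ with $U(Y)\le E/2$. The function $f(\xi)=(U\wedge E)(Y+h\xi)$ is $J^{-1/2}$-Lipschitz, and its Gaussian mean $\bar f$ is at most $E-1$. By Gaussian concentration, the set $B=\{|f-\bar f|\le1/2\}$ satisfies $\mathcal N(B^c)\le\delta:=2e^{-J/8}$.

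Identify $\xi$ with $Y+h\xi$. We have $U=f$ on $B$ and $U\ge f$ everywhere. Using $\mathbf Ee^{2(\bar f-f)}\le e^{2/J}$ and the Cauchy–Schwarz inequality, we obtain

$$R_Y(B^c)\le\frac{e^{1/J}\sqrt\delta}{e^{-1/2}(1-\delta)}\le2\sqrt\delta.$$

Conditionally on $Z_0,\dots,Z_J\in B$, steps 2 and 3 are rejection sampling for $R_Y(\cdot\mid B)$, with acceptance probabilities at least $e^{-2}$. The total variation error of this transition is thus at most

$$(J+1)\delta+(1-e^{-2})^J+2\sqrt\delta\le e^{-J/20}.$$

(3) If $U(X_i)\le E/4$ and $|\xi|\le E/4$, then $U(Y)\le E/2$. For the ideal chain, these conditions fail with probability at most $e^{2\Delta-E/8}+e^{-E}\le e^{-J/20}$.

Couple the chains step by step until they first differ. Since $T\le5e^{2\Lambda_\epsilon}J^3$, we obtain $\mathrm{TV}(\mu_U,\pi_U)\le e^{-J/30}\le\epsilon$ for large $C_0$. This includes the final truncation, because $\pi_U(U>E)\le e^{\Delta-E/2}$.

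By (2) and Lemma 3.1.1, both $\mu_U$ and $\pi_U$ have fourth moments at most $C(E/m')^2$. A maximal coupling then gives $\mathcal W_2^2(\mu_U,\pi_U)\le C(E/m')e^{-J/60}\le\epsilon^2d$. ∎

## 4. Preliminary results

### 4.1. Gaussian estimates

We use the following standard bounds. If $e$ is uniform on $S^{n-1}$, $v$ is a unit vector, and $t\ge0$, then

$$\Pr(\langle e,v\rangle\ge t)\le e^{-nt^2/2},\qquad\mathcal N(|x|\le\sqrt n/2)\le e^{-n/4}.\tag{3}$$

If $\mathsf T\in(\mathbf R^n)^{\otimes p}$ has independent standard Gaussian entries, then with probability at least $1-e^{-n/2}$,

$$\sup_{|v_1|=\dots=|v_p|=1}\langle\mathsf T,v_1\otimes\dots\otimes v_p\rangle\le2p\sqrt n.\tag{4}$$

Indeed, the Sudakov–Fernique inequality bounds the mean of the supremum by $p\sqrt n$, and the supremum is a 1-Lipschitz function of $\mathsf T$.

**Lemma 4.1.1** (adaptive measurements). *Let $\mathsf T$ be a standard Gaussian vector. For $i\le N$, let $v_i$ be a measurable function of $(\langle\mathsf T,v_j\rangle)_{j<i}$. The projection $\bar{\mathsf T}$ of $\mathsf T$ onto the span of $v_1,\dots,v_N$ satisfies $\mathbf E|\bar{\mathsf T}|^2\le N$.*

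*Proof.* Condition on the first $i-1$ measurements. By induction, the component of $\mathsf T$ orthogonal to $v_1,\dots,v_{i-1}$ is standard Gaussian on that orthogonal complement. The next measurement reveals at most one coordinate of this component. It adds at most one to the expected squared norm of the projection. ∎

### 4.2. Poincaré inequalities

A $\lambda$-strongly log-concave measure has Poincaré constant at most $1/\lambda$. The Poincaré constant of a product is the maximum of those of its factors (Bakry et al., 2014).

The next three lemmas are elementary forms of the two-scale method (Grunewald et al., 2009), the decomposition method (Madras and Randall, 2002), and the Lyapunov method (Bakry et al., 2008).

**Lemma 4.2.1** (conditional laws). *Let $c_{\rm P}(\mu)\le c_1$, and let $Q_x(\mathrm dy)=e^{H(x,y)}\nu(\mathrm dy)$ be probability measures with $c_{\rm P}(Q_x)\le c_2$. Suppose that $H$ is smooth, $\nabla_xH$ is bounded, and $\|\nabla_y\nabla_xH\|_2\le B$. Then $\mu(\mathrm dx)Q_x(\mathrm dy)$ has Poincaré constant at most $c_2+2c_1(1+c_2^2B^2)$.*

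*Proof.* For $\bar f(x)=\int f(x,y)Q_x(\mathrm dy)$, we have $\nabla\bar f=\mathbf E_{Q_x}\nabla_xf+\mathrm{Cov}_{Q_x}(f,\nabla_xH)$. Apply the Cauchy–Schwarz and Poincaré inequalities in each direction. The covariance then has squared norm at most $c_2^2B^2\mathbf E_{Q_x}|\nabla_yf|^2$. The claim follows from $\mathrm{Var}f=\mathbf E_\mu\mathrm{Var}_{Q_x}f+\mathrm{Var}_\mu\bar f$. ∎

**Lemma 4.2.2** (mixtures with a dominant component). *Let the probability measure $\mu=\sum_\sigma\mu_\sigma$ be a finite sum of non-zero measures whose normalizations have Poincaré constants at most $c$. Fix an index $*$ and $\lambda\in(0,1]$. Suppose that there are sets $A_\sigma$, $\sigma\ne*$, such that*

$$\mu_\sigma(A_\sigma)\ge\lambda\mu_\sigma(\mathbf R^D),\qquad\sum_{\sigma\ne*}\mathbb I_{A_\sigma}\mu_\sigma\le\varepsilon\mu,\qquad\varepsilon\le\lambda/4.$$

*Then $c_{\rm P}(\mu)\le6c/\lambda$ and $\mu_*(\mathbf R^D)\ge1-\varepsilon/\lambda$.*

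*Proof.* If $\nu$ is a probability measure with $\nu(A)\ge\lambda$, then $\lambda(\mathbf E_\nu f)^2\le2\int_Af^2\mathrm d\nu+2\mathrm{Var}_\nu f$. Hence

$$\int f^2\mathrm d\nu\le\frac2\lambda\int_Af^2\mathrm d\nu+\frac3\lambda\mathrm{Var}_\nu f.$$

Subtract a constant so that $\int f\,\mathrm d\mu_*=0$. Apply the display to each $\sigma\ne*$ and the Poincaré inequality to $\mu_*$. Summing gives

$$\int f^2\mathrm d\mu\le\frac{2\varepsilon}\lambda\int f^2\mathrm d\mu+\frac{3c}\lambda\int|\nabla f|^2\mathrm d\mu.$$

This proves the first claim. The second follows from $\lambda\sum_{\sigma\ne*}\mu_\sigma(\mathbf R^D)\le\varepsilon$. ∎

**Lemma 4.2.3** (changing a potential outside a shell). *Let $\Lambda\ge5$, $0\le r_-<r_+$, and $V_1,V_2\in\mathcal C^1(\mathbf R^D)$. Suppose that $V_1=V_2$ on $\{r_--4\Lambda\le|z|\le r_++4\Lambda\}$. Writing $r=|z|$, suppose also that for $i=1,2$,*

$$\partial_rV_i-\frac{D-1}r\ge2\quad(r>r_+),\qquad\partial_rV_i-\frac{D-1}r\le-2\quad(0<r<r_-).$$

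*If $c_{\rm P}(\pi_{V_1})\le c$ with $1\le c\le e^\Lambda$, then $c_{\rm P}(\pi_{V_2})\le324c$ and $\mathrm{TV}(\pi_{V_1},\pi_{V_2})\le8e^{-2\Lambda}$.*

*Proof.* Let $\delta(z)$ be the distance from $|z|$ to $[r_-,r_+]$, and let $\|\cdot\|$ be the norm of $L^2(e^{-V_i}\mathrm dz)$. If a bounded Lipschitz function $u$ vanishes on $\{\delta=0\}$, integration by parts along rays gives $2\|u\|^2\le2\|u\|\|\nabla u\|$.

Apply this to $u=\vartheta f$, where $\vartheta=e^{(\delta\wedge2\Lambda)/2-\Lambda}-e^{-\Lambda}$. Since $|\nabla\vartheta|\le(\vartheta+e^{-\Lambda})/2$, we obtain $\|\vartheta f\|\le2\|\nabla f\|+e^{-\Lambda}\|f\|$. Therefore

$$\|f\,\mathbb I_{\delta\ge2\Lambda}\|\le4\|\nabla f\|+2e^{-\Lambda}\|f\|.\tag{5}$$

Taking $f=1$ shows that both Gibbs measures give mass at most $4e^{-2\Lambda}$ to $\{\delta\ge2\Lambda\}$. Their conditional laws on its complement agree, which proves the total variation bound.

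Now take $i=2$. Let $\chi$ be a 1-Lipschitz cutoff equal to one on $\{\delta\le2\Lambda\}$ and zero on $\{\delta\ge4\Lambda\}$. Subtract a constant from $f$ so that $\int\chi fe^{-V_1}=0$. The Poincaré inequality for $V_1$, applied to $\chi f$, and (5) give

$$\|f\|\le\sqrt c\,\|\nabla f\|+2\sqrt c\,\|f\,\mathbb I_{\delta\ge2\Lambda}\|\le9\sqrt c\,\|\nabla f\|+\tfrac12\|f\|.$$

Thus $\|f\|^2\le324c\|\nabla f\|^2$. ∎

## 5. Proof of the main theorem

It remains to prove part (1). Let $\Lambda$ be an integer larger than an absolute constant. Let the integer $n$ and the real number $K$ satisfy

$$\Lambda^{50}\le n\le e^\Lambda,\qquad\Lambda\le K\le e^\Lambda.\tag{6}$$

In Section 5.5 we take $n$ close to $d$ and $K$ close to $\kappa$. We write $A\lesssim B$ if $A\le\Lambda^CB$ for an absolute constant $C$. The symbol $o(1)$ denotes a quantity tending to zero as $\Lambda\to\infty$, uniformly under (6).

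Set

$$k=\varrho=\Lambda^2,\qquad q=\Lambda^6,\qquad p=2q+1,\qquad\ell=\frac{\sqrt n}{p^4},\qquad\gamma=\frac1{nK}.$$

Define $\tau$ by $\bar\Phi(\tau)=\gamma$, so that $1\le\tau\le2\sqrt\Lambda$. The bound $-(\log\bar\Phi)'(t)\le1+t$ for $t\ge0$ gives

$$\bar\Phi(\tau-2/\Lambda)=(1+o(1))\gamma.\tag{7}$$

Fix a smooth function $s:\mathbf R\to[0,1]$ equal to zero on $(-\infty,0]$ and one on $[1,\infty)$.

The hidden parameters are the following independent random objects:

- a standard Gaussian tensor $\mathsf T\in(\mathbf R^n)^{\otimes p}$;
- standard Gaussian vectors $u_1,\dots,u_n\in\mathbf R^n$, which locate the doors;
- the keys $\theta_1,\dots,\theta_n$ and the master key $\theta_0$, each uniform on the sphere of radius $\varrho$ in $\mathbf R^k$.

We put $\theta=(\theta_1,\dots,\theta_n)$, so that $|\theta|=\varrho\sqrt n$.

### 5.1. The Gaussian field and the doors

For $x\in\mathbf R^n$, let $\phi(x)=s(4|x|/\sqrt n-1)\,x/|x|$, with $\phi(\mathbf 0)=\mathbf 0$. This map takes values in the unit ball and equals $x/|x|$ when $|x|\ge\sqrt n/2$. Its first two derivatives have norms at most $C/\sqrt n$ and $C/n$. Define

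$$g(x)=\langle\mathsf T,\phi(x)^{\otimes p}\rangle,\qquad h_j(x)=\langle u_j,\phi(x)\rangle,\qquad P(\mathrm dx)\propto e^{\ell g(x)}\mathcal N(\mathrm dx).$$

The extent to which door $j$ is open is

$$a_j(x)=s\big(8g(x)/\ell-1\big)\,s\big(\Lambda(h_j(x)-\tau)+1\big),\qquad1\le j\le n.$$

Thus $a_j=1$ if $g\ge\ell/4$ and $h_j\ge\tau$. Also, $a_j=0$ unless $g>\ell/8$ and $h_j>\tau-1/\Lambda$.

**Lemma 5.1.1** (typical parameters). *The following statements hold with probability $1-o(1)$.*

1. *Everywhere, $|\ell\nabla g|\le\sqrt n$ and $\|\ell\nabla^2g\|_2\le1/2$. In particular, $c_{\rm P}(P)\le2$.*
2. *For all $v\in\mathbf R^n$, $|\sum_jv_j\nabla a_j|\lesssim|v|$ and $\|\sum_jv_j\nabla^2a_j\|_2\lesssim\max_j|v_j|$.*
3. *For every $S\subset\{1,\dots,n\}$ with $|S|\ge n/50$, we have $P(a_j=1\text{ for some }j\in S)\ge1/(200K)$.*

*Proof.* We may assume (4) for $\mathsf T$ and, with $p=2$, for the matrix with rows $u_j$.

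(1) Multilinearity gives

$$|g|\le2p\sqrt n,\qquad|\nabla g|\le Cp^2,\qquad\|\nabla^2g\|_2\le Cp^3/\sqrt n.\tag{8}$$

The first statement follows from the choice of $\ell$.

(2) Write $a_j=\chi s_j$ for the two factors in its definition. By (8), $|\nabla\chi|\lesssim n^{-1/2}$ and $\|\nabla^2\chi\|_2\lesssim n^{-1}$.

The Jacobian of $(h_j)_j$ has norm at most $C$, and $\|\sum_jv_j\nabla^2h_j\|_2\le C|v|/\sqrt n$. Hence $S_v=\sum_jv_js_j$ satisfies

$$|S_v|\le\sqrt n|v|,\qquad|\nabla S_v|\lesssim|v|,\qquad\|\nabla^2S_v\|_2\lesssim\max_j|v_j|.$$

Apply the product rule to $\chi S_v$ and use $|v|\le\sqrt n\max_j|v_j|$.

(3) Let $Z_0$ be the average of $\exp(\ell\langle\mathsf T,e^{\otimes p}\rangle)$ over $e\in S^{n-1}$. Then $\mathbf EZ_0=e^{\ell^2/2}$. For independent uniform $e,e'$, (3) gives

$$\frac{\mathbf EZ_0^2}{(\mathbf EZ_0)^2}=\mathbf E\exp(\ell^2\langle e,e'\rangle^p)\le\exp(\ell^22^{-p})+\exp(\ell^2-n/8)=1+o(1).$$

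By Chebyshev's inequality and (3), with probability $1-o(1)$ we have $\int e^{\ell g}\mathrm d\mathcal N\ge e^{\ell^2/2}/4\ge1$. Fix such a tensor. Then

$$P(g<\ell/4)\le4e^{-\ell^2/4}=o(1),\qquad P\le e^{2n/p^3}\mathcal N.$$

By (3), the set $\Gamma=\{g\ge\ell/4,\ |x|\ge\sqrt n/2\}$ has $P(\Gamma)=1-o(1)$, and

$$P^{\otimes2}\big(|\langle\phi(x),\phi(x')\rangle|>\Lambda^{-2}\big)\le2\exp\Big(\frac{4n}{p^3}-\frac n{2\Lambda^4}\Big)\le e^{-\Lambda^2}.\tag{9}$$

The sets $D_j=\{x\in\Gamma:h_j(x)\ge\tau>\max_{i\ne j}h_i(x)\}$ are disjoint, and $a_j=1$ on $D_j$. Taking expectations over the unconditioned vectors $u_i$ gives

$$\mathbf E\,P(D_j)=P(\Gamma)\gamma(1-\gamma)^{n-1}=(1-o(1))\gamma.$$

Two standard Gaussians with correlation $c$ can be written as $\zeta$ and $c\zeta+\sqrt{1-c^2}\,\zeta'$, with $\zeta,\zeta'$ independent. Suppose that $|c|\le\Lambda^{-2}$ and that both are at least $\tau$. Then $|\zeta|>\Lambda$ or $\zeta'\ge\tau-1/\Lambda$. Together with (7) and (9), this gives

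$$\mathbf E\,P(D_j)^2\le\gamma\bar\Phi(\tau-1/\Lambda)+3e^{-\Lambda^2/2}=(1+o(1))\gamma^2.$$

Each $P(D_j)$ is therefore at least $\gamma/2$ with probability $1-o(1)$. By Markov's inequality, at least $0.99n$ indices have this property with probability $1-o(1)$. Every $S$ in the statement then contains at least $n/100$ of them, whose sets $D_j$ have total mass at least $n\gamma/200=1/(200K)$. ∎

We call the parameters *typical* if the conclusions of Lemma 5.1.1 hold.

### 5.2. The potential and its derivatives

The potential is a function of $z=(x,y,y_0)$, where $x\in\mathbf R^n$, $y=(y_1,\dots,y_n)$, and each $y_j$ lies in $\mathbf R^k$. The total dimension is $D=n+k(n+1)$. The door of the master key is

$$a_0(y)=s\big(2-16|y-\theta|^2/|\theta|^2\big).$$

It equals one if $|y-\theta|\le|\theta|/4$ and zero if $|y-\theta|\ge|\theta|/\sqrt8$.

For $\eta\in\mathbf R^k$ and $R>0$, put

$$\psi(\eta)=s(2-|\eta|/\Lambda^3)\,\eta,\qquad\beta_R(\eta)=\Big(2-\frac{|\eta|^2}{2R^2}\Big)_+.$$

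For $0\le j\le n$, define a *tilt*, a *narrow well*, and a *wide well* by

$$t_j=\frac{\exp\langle a_j\theta_j,\psi(y_j)\rangle}{\int\exp\langle a_j\theta_j,\psi(\eta)\rangle\,\mathcal N(\mathrm d\eta)},\qquad b_j=\beta_{\varrho/4}(y_j-\theta_j)^{2q},\qquad w_j=\beta_{2\varrho}(y_j-\theta_j)^q.$$

The wells are rescaled powers of the compact polynomial mollifier used by Nakakita (2023). Note that $t_j=1$ when $a_j=0$, and $b_j=0$ when $|y_j-\theta_j|\ge\varrho/2$.

Set

$$f_j=t_j+b_j\quad(1\le j\le n),\qquad f_0=t_0+b_0+b_0\sum_{j=1}^n\frac{w_j}{f_j},$$

and define

$$F=-\ell g-\sum_{j=0}^n\log f_j,\qquad V(z)=\frac{|z|^2}2+F(z).\tag{10}$$

We have $F(\mathbf 0)=0$ for every value of the hidden parameters.

**Lemma 5.2.1** (smoothness). *For typical parameters, $F\in\mathcal C^2$, $|\nabla F|\lesssim\sqrt n$, and $\|\nabla^2F\|_2\lesssim1$.*

*Proof.* We have $|\psi|\le2\Lambda^3$, and the first two derivatives of $\psi$ are bounded by $C$ and $C\Lambda^{-3}$. Hence

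$$|\log t_j|\le4\Lambda^5\le q,\tag{11}$$

and the first two derivatives of $\log t_j$ with respect to $(a_j,y_j)$ are $\lesssim1$.

For $Q\in\{q,2q\}$ and $u\ge0$, distinguishing $u\ge e^{-10}$ from $u<e^{-10}$ shows that $u^{Q-1}+u^{Q-2}\le C(u^Q+e^{-10q})$. The first two derivatives of $b_j$ and $w_j$ are thus $\lesssim b_j+e^{-10q}$ and $\lesssim w_j+e^{-10q}$, respectively. Since $f_j\ge e^{-q}$, the first two derivatives of $\log f_j$ with respect to $(a_j,y_j)$ are $\lesssim1$ for $j\ge1$.

As a function of $(a_j,y_j)_{j\ge1}$, the sum $\sum_{j\ge1}\log f_j$ therefore has gradient $\lesssim\sqrt n$ and a block diagonal Hessian of norm $\lesssim1$. The chain rule and Lemma 5.1.1(2) preserve these bounds after substituting $a_j=a_j(x)$. They also show that each individual $\log f_j$, $j\ge1$, has first two derivatives $\lesssim1$ in $z$.

It remains to treat $f_0$. We have $b_0\le4^q$, $w_j\le2^q$, and $1/f_j\le e^q$. By the product rule, the first two derivatives of $b_0w_j/f_j$ are

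$$\lesssim\frac{(b_0+e^{-10q})(w_j+e^{-10q})}{f_j}\le\frac{b_0w_j}{f_j}+e^{-5q}.$$

Moreover, $ne^{-5q}\le t_0$, and the first two derivatives of $a_0$ are bounded by $C$. The first two derivatives of $f_0$ are consequently $\lesssim f_0$, so those of $\log f_0$ are $\lesssim1$. Lemma 5.1.1(1) controls the term $\ell g$. ∎

### 5.3. A Poincaré inequality for the Gibbs distribution

**Lemma 5.3.1.** *For typical parameters, $c_{\rm P}(\pi_V)\lesssim K$ and $\pi_V(|y-\theta|\le|\theta|/4)=1-o(1)$.*

*Proof.* (1) With respect to $P(\mathrm dx)\mathcal N(\mathrm dy)\mathcal N(\mathrm dy_0)$, the density of $\pi_V$ is proportional to

$$\prod_{j=0}^n(t_j+b_j)+b_0\sum_{j=1}^nw_j\prod_{\substack{1\le i\le n\\ i\ne j}}(t_i+b_i).$$

Expand this as $\sum_\sigma G_\sigma$. Each monomial corresponds to a word $\sigma=(\sigma_0,\dots,\sigma_n)$ in the letters $\mathsf t,\mathsf b,\mathsf w$. The admissible words are those with no $\mathsf w$, and those with exactly one $\mathsf w$ and $\sigma_0=\mathsf b$. This gives a decomposition $\pi_V=\sum_\sigma\mu_\sigma$. Let $*$ be the word consisting only of $\mathsf b$.

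Each tilt integrates to one in its own variable $y_j$, and each well depends only on that variable. Under the normalized $\mu_\sigma$, the variables can therefore be generated in order. First, $x$ has law $P$. Next, $y_1,\dots,y_n$ are conditionally independent given $x$. Finally, $y_0$ is drawn given $y$. The conditional law of $y_j$ is proportional to $t_j\mathcal N$, $b_j\mathcal N$, or $w_j\mathcal N$, according to $\sigma_j$.

All these conditional laws are $1/2$-strongly log-concave. Indeed, the wells are log-concave, and $\|\nabla_{y_j}^2\log t_j\|_2\le C\varrho\Lambda^{-3}\le1/2$. By Lemma 5.1.1(2) and $|\nabla a_0|\le C$, Lemma 4.2.1 applies with $B\lesssim1$, first to $(x,y)$ and then to $((x,y),y_0)$. Every normalized $\mu_\sigma$ thus has Poincaré constant $\lesssim1$.

(2) Let $\bar y_j=a_j\theta_j$ if $\sigma_j=\mathsf t$, and $\bar y_j=\theta_j$ otherwise. We claim that the conditional law of $y_j$ satisfies

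$$\mathbf E|y_j-\bar y_j|^2\le3k=o(\varrho^2).\tag{12}$$

If $W$ is the potential of that law, integration by parts gives $k=\mathbf E\langle y_j-\bar y_j,\nabla W(y_j)\rangle$. For a tilt, $\nabla W(\bar y_j)=0$, and strong convexity proves (12). For either well,

$$\langle y_j-\theta_j,\nabla W(y_j)\rangle\ge-\frac{\varrho^2}4+\frac q{8\varrho^2}|y_j-\theta_j|^2.$$

The second moment is then at most $8\varrho^2(k+\varrho^2/4)/q\le3k$.

Since $\beta_R\ge3/2$ on the ball of radius $R$, (11) also gives

$$\begin{aligned}b_j&\ge e^{\Lambda^2}(t_j\vee w_j)&&\text{if }|y_j-\theta_j|\le\varrho/4,\\ w_j&\ge e^{\Lambda^2}t_j&&\text{if }|y_j-\theta_j|\le2\varrho.\end{aligned}\tag{13}$$

(3) For each $\sigma\ne*$, we choose a set $A_\sigma$ and, at each of its points, a change of one letter. Probabilities below refer to the normalized $\mu_\sigma$.

- *Some $\sigma_j$ equals $\mathsf w$.* Take $A_\sigma=\{|y_j-\theta_j|\le\varrho/4\}$ and change $\sigma_j$ to $\mathsf b$. By (12), this set has probability $1-o(1)$.
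- *There is no $\mathsf w$, and $\sigma_0=\mathsf b$.* Choose $j$ with $\sigma_j=\mathsf t$. Take $A_\sigma=\{|y_j-\theta_j|\le2\varrho\}$ and change $\sigma_j$ to $\mathsf w$. This set has probability $1-o(1)$, since $|\bar y_j-\theta_j|\le\varrho$.
- *We have $\sigma_0=\mathsf t$, and at most $n/50$ other letters equal $\mathsf t$.* Take $A_\sigma=\{|y_0-\theta_0|\le\varrho/4\}$ and change $\sigma_0$ to $\mathsf b$. By (12), $\mathbf E|y-\theta|^2\le(1/50+o(1))|\theta|^2$. Hence $a_0=1$ with probability at least $1/2$, and $A_\sigma$ has probability at least $1/4$.
- *We have $\sigma_0=\mathsf t$, and $S=\{j\ge1:\sigma_j=\mathsf t\}$ has more than $n/50$ elements.* Take $A_\sigma=\bigcup_{j\in S}\{|y_j-\theta_j|\le\varrho/4\}$ and change one corresponding letter to $\mathsf b$. By Lemma 5.1.1(3) and (12), this set has probability at least $1/(400K)$.

In every case the new word $\sigma'$ is admissible, and (13) gives $G_\sigma\le e^{-\Lambda^2}G_{\sigma'}$ at the point concerned. A given word differs in one letter from at most $2(n+1)$ words. Therefore

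$$\sum_{\sigma\ne*}\mathbb I_{A_\sigma}\mu_\sigma\le2(n+1)e^{-\Lambda^2}\pi_V.$$

Lemma 4.2.2 applies with $\lambda=1/(400K)$ and $\varepsilon=2(n+1)e^{-\Lambda^2}=o(\lambda)$. It gives $c_{\rm P}(\pi_V)\lesssim K$ and $\mu_*(\mathbf R^D)=1-o(1)$. Under the normalized $\mu_*$, (12) gives $\mathbf E|y-\theta|^2=o(|\theta|^2)$, which proves the last claim. ∎

### 5.4. The cost of finding the keys

In this subsection, probabilities include the hidden parameters, without conditioning on typicality.

**Lemma 5.4.1.** *Let $N\le\ell^2/(\gamma\Lambda)=n^2K/(p^8\Lambda)$. The output of any algorithm with at most $N-1$ queries to $F$ satisfies $|y-\theta|\ge|\theta|/\sqrt8$ with probability $1-o(1)$.*

*Proof.* Count the output as a final query, and note that $N\le e^{3\Lambda}$. We first run the algorithm on

$$F^\circ=-\ell g-\sum_{j=1}^n\log f_j.$$

Say that $j\ge1$ is *hit* if some query has $a_j(x)>0$ or $|y_j-\theta_j|\le\varrho/2$.

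(1) Fix $j$. At a query which does not hit $j$, we have $f_j=1$. The event that $j$ is hit is therefore unchanged if we delete $\log f_j$ from $F^\circ$. We analyse this modified run, whose queries are independent of $(u_j,\theta_j)$.

The condition $|y_j-\theta_j|\le\varrho/2$ forces the cosine of the angle between $y_j$ and $\theta_j$ to be at least $1/2$. By (3), it holds for some query with probability at most $Ne^{-k/8}=o(1)$.

Now consider the directions $x/|x|$ of the queries with $g(x)>\ell/8$. Select greedily a maximal family $e_1,\dots,e_M$ among them with pairwise distances greater than $\Lambda^{-2}$. Since $p$ is odd, for $i\ne i'$ we have

$$\langle e_i,e_{i'}\rangle^p\le(1-\Lambda^{-4}/2)^p\le e^{-\Lambda^2}.$$

As $M\le N$, it follows that $|\sum_ie_i^{\otimes p}|^2\le2M$. Also, $\langle\mathsf T,e_i^{\otimes p}\rangle>\ell/8$ because $|\phi|\le1$.

Condition on the seed and on all hidden parameters other than $\mathsf T$. Each answer is then determined by the query and the single linear measurement $\langle\mathsf T,\phi(x)^{\otimes p}\rangle$. Let $\bar{\mathsf T}$ be the projection of $\mathsf T$ onto the span of the measured tensors. This span contains every $e_i^{\otimes p}$, so

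$$\frac{M\ell}8\le\Big\langle\bar{\mathsf T},\sum_ie_i^{\otimes p}\Big\rangle\le|\bar{\mathsf T}|\sqrt{2M}.$$

Lemma 4.1.1 gives $\mathbf EM\le128N/\ell^2$.

If a query has $a_j(x)>0$, its direction $e$ satisfies $\langle u_j,e\rangle>\tau-1/\Lambda$. Its nearest selected direction $e_i$ is at distance at most $\Lambda^{-2}$. Hence

$$\langle u_j,e_i\rangle>\tau-2/\Lambda\qquad\text{or}\qquad\langle u_j,e-e_i\rangle>1/\Lambda.$$

The queries and the selected directions are independent of $u_j$. By (7), the probability that some query has $a_j>0$ is at most

$$2\gamma\,\mathbf EM+Ne^{-\Lambda^2/2}\le256/\Lambda+o(1).$$

Thus each $j$ is hit with probability $o(1)$.

(2) Return to the run on $F^\circ$. By Markov's inequality, fewer than $n/2$ indices are hit with probability $1-o(1)$. On that event every query satisfies $|y-\theta|^2>(n/2)(\varrho^2/4)=|\theta|^2/8$, and hence $a_0=0$.

This run is independent of $\theta_0$. With probability at least $1-Ne^{-k/8}$, every query therefore also has $b_0=0$. On the intersection of these events, $f_0=1$ at every query, so the runs on $F$ and $F^\circ$ coincide. ∎

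### 5.5. Proof of Theorem 2.1.1

Part (2) was proved in Section 3. For part (1), take $\Lambda=\lceil\log(\kappa d)\rceil$. Lemmas 5.2.1 and 5.3.1 provide $H=\Lambda^{C_1}$, with $C_1\ge1$ absolute, such that for typical parameters

$$D\le Hn,\qquad|\nabla F|\le R:=\sqrt{Hn},\qquad\|\nabla^2F\|_2\le H,\qquad c_{\rm P}(\pi_V)\le HK.$$

Choose $n=\lfloor d/(\Lambda H)^2\rfloor$ and $K=\kappa/H^3$. If the constant $C$ in the theorem is large enough, then (6) holds, $D\le d$, and Lemma 5.4.1 permits $\kappa d^2/\Lambda^C$ queries. We now transform $V$ into a member of $\mathcal U$.

(1) We first remove the logarithmic factor from the Hessian bound. Set

$$V'(z)=V(z)+\frac{H-1}2(|z|-4R)_+^2.$$

Lemma 4.2.3 applies to $V,V'$ with $[r_-,r_+]=[0,3R]$, because $r-R-(D-1)/r\ge2$ for $r>3R$. Write $V'(z/\sqrt H)=|z|^2/2+F_1(z)$. Explicitly,

$$F_1(z)=F(z/\sqrt H)-\frac{1-H^{-1}}2\Big(|z|^2-(|z|-4R\sqrt H)_+^2\Big).$$

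Thus $F_1(\mathbf 0)=0$, the gradient $\nabla F_1$ is 2-Lipschitz, and $|\nabla F_1|\le5R\sqrt H\le5\sqrt d/\Lambda$.

Regard $F_1$ as a function on $\mathbf R^d$ of the first $D$ coordinates, and put $V_1(z)=|z|^2/2+F_1(z)$. The added coordinates are independent standard Gaussians. Hence $c_{\rm P}(\pi_{V_1})\le324H^2K$.

(2) We next adjust the potential near the origin and at infinity. Let $h=16\iota/\sqrt d$ and $m_1=2mh^2$. The assumption $\omega(\iota)\ge512m\iota$ gives $m_1\le1$. Define

$$F_2(z)=s(8|z|/\sqrt d-1)F_1(z),\qquad\Psi(r)=\int_0^r\big((u\wedge3\sqrt d)\vee m_1u\big)\,\mathrm du,$$

and let $V_2(z)=\Psi(|z|)+F_2(z)$.

Since $|F_1(z)|\le5\sqrt d\,|z|/\Lambda$, the product rule shows that $\nabla F_2$ is 3-Lipschitz and $\sup|\nabla F_2|=o(\sqrt d)$. The potentials $V_1$ and $V_2$ agree on $\{\sqrt d/4\le|z|\le3\sqrt d\}$.

For both potentials, $\partial_rV_i-(d-1)/r$ is at most $-\sqrt d$ when $r<\sqrt d/2$ and at least $\sqrt d$ when $r>2\sqrt d$. Lemma 4.2.3 with $[r_-,r_+]=[\sqrt d/2,2\sqrt d]$ gives $c_{\rm P}(\pi_{V_2})\le324^2H^2K$.

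(3) Set $U(z)=V_2(z/h)$. For large $\Lambda$,

$$c_{\rm P}(\pi_U)\le256\cdot324^2H^2K\iota^2/d\le\kappa\iota^2/d=\bar c,$$

which is (A4).

We have $\Psi'(r)=(r\wedge3\sqrt d)+(m_1r-3\sqrt d)_+$. The modulus of $\nabla V_2$ is therefore at most $(4r\wedge8\sqrt d)+m_1r$. By (1), that of $\nabla U$ is at most

$$\Big(\frac{dr}{64\iota^2}\wedge\frac d{2\iota}\Big)+2mr\le\omega(r),$$

which is (A2).

The function $F_2$ vanishes for $|z|\le\sqrt d/8$, and $|\nabla F_2(z)|\le\Psi'(|z|)/2$ elsewhere. It follows that $\langle z,\nabla V_2(z)\rangle\ge m_1|z|^2/2$, and hence $\langle z,\nabla U(z)\rangle\ge m|z|^2$. Together with $U(\mathbf 0)=0$, this proves (A1), (A3), and the additional properties in the theorem.

(4) The transformations above do not depend on the hidden parameters, and one value of $F$ determines the requested value of $U$. An algorithm for $U$ thus defines an algorithm for $F$ with the same number of queries. We obtain its output by keeping the first $D$ coordinates and dividing by $h\sqrt H$.

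By Lemmas 5.1.1 and 5.4.1 and averaging, there is a typical choice of parameters for which, in these coordinates,

$$\mu_U\big(|y-\theta|\ge|\theta|/\sqrt8\big)=1-o(1).$$

Lemma 5.3.1 and the two total variation bounds from Lemma 4.2.3 give

$$\pi_U\big(|y-\theta|\le|\theta|/4\big)=1-o(1).$$

These events are disjoint, so $\mathrm{TV}(\mu_U,\pi_U)=1-o(1)$. In the original coordinates their distance is at least $h\sqrt H|\theta|/10$. Consequently,

$$\mathcal W_2(\mu_U,\pi_U)\ge\frac{h\sqrt H\,\varrho\sqrt n}{20}\ge\frac\iota H.$$

This completes the proof. ∎
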